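# Collecting the Walraswap surplus in one token: a sharp threshold for concentrated liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Walraswap batch leaves its surplus in the input tokens of the external automated market makers (AMMs) that it uses. This article asks what happens when the whole surplus is required in one chosen token. We consider connected markets of admissible trade orders and concentrated liquidity pools without empty price ranges. Such a batch always exists, and its trades are unique. Its stability is governed by the largest factor $\Lambda$ by which a pool's liquidity falls along a swap. If a feasible batch leaves at most a fraction $\gamma$ of the swap surpluses in their output tokens, the worst-case fraction collected of the ideal amount is exactly the smallest positive root $t$ of
$$(1-t)\bigl(1-(\Lambda-1)t\bigr)=\gamma(1+t).$$
As $\gamma\to0$, the loss is of order $\gamma$ for $\Lambda<2$, of order $\sqrt\gamma$ for $\Lambda=2$, and does not vanish for $\Lambda>2$. For rational data and piecewise linear orders, clearing up to a residual given in binary takes polynomial time when $\Lambda\le2$. For every fixed $\Lambda>2$, it is polynomial-time equivalent to solving simple stochastic games.

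## 1 Introduction

Batch exchanges execute many orders at one price vector. SPEEDEX [18] computes this vector as a Walrasian equilibrium, and Ramseyer, Goyal, Goel and Mazières [19] study the participation of AMMs. Yuhjtman's Walraswap [23] incorporates independent AMMs, each of which is swapped until its marginal price agrees with the batch. Since the average rate of a swap is better than its final rate, a surplus remains.

In [23, Theorem 6.4], the surplus of each swap is held in its input token. The related rules of [19, Appendix C] also keep it in the pool's own assets. A protocol may prefer a single token, such as ETH to pay the block builder or a governance token to burn. Converting the surplus afterwards moves the pools away from the batch prices. *Can the batch itself deliver the whole surplus in a chosen token, and is the result stable?*

The argument of [23] does not cover this case. An agent that spends a pool's surplus on a third token demands less of it when the input token becomes more expensive. This violates weak gross substitutability, on which the uniqueness theorem and the convex program of [23] depend.

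We show that existence and uniqueness of trades survive (Theorem 3.2), while stability depends on the shape of the liquidity. Our main result, Theorem 5.2, gives the exact worst-case effect of leaving a fraction $\gamma$ unconverted, over markets with any number of tokens. With constant-product pools, at least $(1-\gamma)/(1+\gamma)$ of the ideal amount is collected. If liquidity may fall to one third of an earlier level, an arbitrarily small $\gamma$ can cost half of it. The transition occurs exactly where liquidity halves.

The same threshold appears in computation. Up to it, polynomially many monotone variational inequalities suffice (Theorem 6.3). Beyond it, the problem is equivalent to solving Condon's simple stochastic games (Theorem 6.4).

A one-token batch is an Arrow–Debreu equilibrium with production in which the owner of the firms consumes one good, so its existence is to be expected. See [8] for the complexity of general production economies. The closest precedent for the threshold concerns CES exchange economies, which have a convex formulation for elasticity at least $1/2$ [6] and are PPAD-hard below it [5]. Our threshold concerns the firms, and trades are unique on both sides of it.

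### 1.1 Paper structure and by-products

Section 2 fixes the model, and Section 3 proves existence and uniqueness. Section 4 establishes an inequality for two arbitrary price vectors. It yields the stability theorem in Section 5 and the analysis of an algorithm in Section 6. Section 7 returns to the protocol. The appendices contain the two reductions involving games.

**Notation.**

- The tokens are $0,1,\dots,n$. The surplus is wanted in token $0$.
- Price vectors are strictly positive, and *normalized* means $p_0=1$.
- Vector inequalities and the minimum $p\wedge q$ are coordinatewise.

## 2 Trade orders and external AMMs

**Definition 2.1** ([23, Definition 6.1]). An *admissible trade order* on tokens $i,j$ supplies
$$\varphi_i(p)=g(p_j/p_i),\qquad \varphi_j(p)=-\frac{p_i}{p_j}\,g(p_j/p_i).$$
Here $g$ is continuous, both $g(r)$ and $g(r)/r$ are nonincreasing, $\lim_{r\to0}g(r)\in[0,\infty)$, and $\lim_{r\to\infty}g(r)/r\in(-\infty,0]$.

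A negative supply is a demand. The *market order* selling $b$ units of $i$ for $j$ has $g\equiv b$. The *continuous limit sell order* $(b,r_1,r_2)$ has $g=b$ up to $r_1$, $g=0$ from $r_2$ on, and $g$ linear in between.

**Definition 2.2.** A *pool* has an input token $i$, an output token $j$, and a *liquidity* $L$. This is a step function with finitely many steps, positive on an interval $(0,v_0]$ and zero beyond it. At prices $p$, put $v=\sqrt{p_i/p_j}$. The pool supplies $-h(v)$ of token $i$ and $G(v)$ of token $j$, where
$$h(v)=\int_v^\infty \frac{L(x)}{x^2}\,dx,\qquad G(v)=\int_v^\infty L(x)\,dx .$$
It is *idle* if $v\ge v_0$. Its *drop* is the least $\Lambda\ge1$ such that $L(x)\ge L(x')/\Lambda$ whenever $x\le x'$.

This is one direction of a Uniswap v3 pool [1] without empty price ranges. A swap moves $v$ down from $v_0$, and constant-product pools have drop $1$. The swap function, defined by $f(h(v))=G(v)$, has derivative $v^2$ and satisfies [23, Definition 5.1]. A proportional fee rescales $L$ and its argument without changing the drop.

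**Definition 2.3.** Given finitely many admissible orders and pools, draw an edge $i\to j$ if an order buys $i$ with $j$ at some prices, or a pool has input $i$ and output $j$. They form a *market* if this graph is strongly connected. The *surplus* $S(p)$ is the sum of all their supply vectors. We call $p$ *feasible* if $S(p)\ge0$.

Theorem 6.4 of [23] shows that every market has a feasible vector. We fix a normalized one, $p^W$.

The map $S$ and each of its summands are continuous and homogeneous of degree zero. They all satisfy
$$p\le q,\quad p_i=q_i\quad\Longrightarrow\quad S_i(q)\le S_i(p).\tag{W}$$

Let $M\ge1$ bound the total positive supply of each token. The participant responsible for an edge $i\to j$ demands unboundedly much of $i$ as $p_i/p_j\to0$. Choose $\rho\in(0,1)$ so that, on every edge, this demand exceeds $M+1$ when $p_i<\rho p_j$. Then
$$i\to j,\quad S_i(p)\ge-1\quad\Longrightarrow\quad p_i\ge\rho p_j.\tag{1}$$
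In particular, $\rho^n\le p^W_i\le\rho^{-n}$.

For a pool, write
$$I=p_ih(v),\qquad O=p_jG(v),\qquad \pi=O-I\ge0$$
for the values of its input, output and surplus. Orders trade equal values, so $p\cdot S(p)=\sum_c\pi_c$, where $c$ runs over the pools.

If the pool is not idle, put $L^*=\sup_{x\ge v}L(x)$, $m=\sqrt{p_ip_j}\,L^*$ and $\ell(x)=L(vx)/L^*$. Then $\ell\le1$ on $[1,\infty)$, $\ell\ge1/\Lambda$ on $(0,1]$, and
$$O=m\int_1^\infty\ell(x)\,dx,\qquad I=m\int_1^\infty\frac{\ell(x)}{x^2}\,dx .$$

**Lemma 2.4.** *A pool that is not idle satisfies $m-I\ge I^2/\pi$.*

*Proof.* For a given value of the first integral, the second is largest when $\ell$ is the indicator of $[1,1+O/m]$. Hence $I\le mO/(m+O)$, that is, $m\pi\ge OI=I^2+I\pi$. ∎

## 3 Existence and uniqueness of the one-token batch

A *one-token batch* is a vector $p$ with $S_j(p)=0$ for all $j\ne0$. It is feasible, because $p_0S_0(p)=\sum_c\pi_c$.

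The next lemma uses the standard lattice and least-element arguments [17], [21]; compare [23, Lemma 4.2].

**Lemma 3.1.**

*(a) If $p,q$ are normalized and $S_j(p)<S_j(q)$ for all $j\neq0$, then $p\le q$.*

*(b) For $0\le\varepsilon\le1$, the set*
$$\mathcal W_\varepsilon=\{p:\ p_0=1,\ S_j(p)\ge-\varepsilon\ \text{ for all }j\ne0\}$$
*has a least element $q^\varepsilon$. It satisfies $\rho^n\le q^\varepsilon_j\le\rho^{-n}$ and $S_j(q^\varepsilon)=-\varepsilon$ for $j\neq0$.*

*Proof.* (a) Suppose that $\tau=\max_jp_j/q_j>1$ is attained at $j$. Applying (W) to $p\le\tau q$ gives $S_j(q)\le S_j(p)$, a contradiction.

(b) The set contains $p^W$. Applying (1) along paths to $0$ bounds its coordinates below by $\rho^n$, so it is closed. By (W), it is stable under $\wedge$. A minimizer of $\sum_jp_j$ therefore exists and is the least element. If $S_j(q^\varepsilon)>-\varepsilon$, a small decrease of the $j$-th price would remain in the set, again by (W). ∎

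**Theorem 3.2.** *Every market has a one-token batch. All such batches give each order and pool the same trade, and hence collect the same amount $\sigma$ of token $0$. Every feasible $p$ satisfies $S_0(p)\le\sigma$.*

*Proof.* The vector $q=q^0$ is a one-token batch. Every normalized feasible $p$ satisfies $p\ge q$, so $S_0(p)\le S_0(q)$.

Let $p$ be another normalized one-token batch. Group the tokens into levels by the value of $p_i/q_i\ge1$. A participant with both tokens in one level trades the same amounts at $p$ and $q$. We show, from the highest level downwards, that all other participants trade nothing at either vector.

Let $T$ be a level with ratio greater than $1$, and assume the claim for participants that touch a higher level. For $i\in T$, each participant supplies at least as much of $i$ at $p$ as at $q$. Both totals are zero, so equality holds for each participant.

A pool joining $T$ to a lower level is then idle at both vectors, since $h$ and $G$ are strictly decreasing where positive. An order joining $i\in T$ to a lower level has $g(r)=g(r')$ for some $r<r'$. Since $g(r)/r$ is nonincreasing, its supply of $i$ is nonnegative. Thus
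$$0=\sum_{i\in T}p_iS_i(p)$$
is a sum of nonnegative terms: the values supplied by these orders and the surpluses of the pools inside $T$. All these terms vanish. ∎

## 4 An inequality for two price vectors

For a participant with supply vector $\varphi$, prices $p,q$ and $\lambda>0$, define
$$E_\lambda=\sum_ip_i\Bigl(\frac{p_i}{q_i}\Bigr)^{\lambda}\bigl[(1+\lambda)\varphi_i(p)-\lambda\varphi_i(q)\bigr].$$
Replacing $q$ by $\tau q$ multiplies $E_\lambda$ by $\tau^{-\lambda}$.

This is the rate of decrease of the power divergence $\sum_ip_i^{1+\lambda}q_i^{-\lambda}$ when both vectors follow $\dot p_i=-p_i\varphi_i(p)$. The first lemma is a variant of the classical stability inequality for gross substitutes [4].

**Lemma 4.1.** *Every admissible order satisfies $E_\lambda\ge0$.*

*Proof.* Name its tokens and scale $q$ so that $q_j=p_j$ and $\tau=p_i/q_i\ge1$. Put $y=p_i\varphi_i(p)$ and $y'=q_i\varphi_i(q)$. Property (W) at $j$ gives $y\ge y'$, and at $i$ it gives $y\ge\tau y'$. Hence
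$$E_\lambda=\lambda(1+\lambda)\int_1^\tau x^{\lambda-1}(y-xy')\,dx\ge0.\qquad∎$$

**Lemma 4.2.** *Consider a pool with input $i$, output $j$ and drop at most $\Lambda$. Assume that*
$$\mu=\frac{2\lambda+1}{\Lambda\lambda}\ge1$$
*and that $q_j=p_j$. Put $z=(p_i/q_i)^{\lambda/2}$, and evaluate $I,O,\pi,m$ at $p$.*

*(a) If $z\le1$ or the pool is idle at $p$, then $E_\lambda\ge\pi$.*

*(b) Otherwise, with $\xi=I(z-1)/\pi$,*
$$E_\lambda\ \ge\ O-Iz^2+\frac{\mu m}{2}(z^2-1)\log z\ \ge\ \pi\,(1-2\xi+\mu\xi^2).$$

*In particular, $E_\lambda\ge(1-1/\mu)\,\pi\,(p_j/q_j)^\lambda$ for arbitrary $p,q$.*

*Proof.* With $v'=\sqrt{q_i/q_j}$, the definitions give
$$E_\lambda=O-Iz^2+\lambda p_j\int_{v'}^{v}L(x)\Bigl(\frac{z^2v^2}{x^2}-1\Bigr)dx .$$
The oriented integral is nonnegative whether $v'\le v$ or $v'\ge v$. This proves (a).

For (b), put $y=\frac14\log(p_i/q_i)>0$, so that $v'=ve^{-2y}$ and $z=e^{2\lambda y}$. Since $\ell\ge1/\Lambda$ on $(0,1]$, the last term is at least
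$$\frac{\lambda m}{\Lambda}\int_{e^{-2y}}^1\Bigl(\frac{z^2}{x^2}-1\Bigr)dx=\frac{4\lambda mz}{\Lambda}\,\sinh y\,\sinh\bigl((2\lambda+1)y\bigr).$$
The first inequality now follows from
$$\sinh y\ge\frac{\log z}{2\lambda},\qquad \sinh\bigl((2\lambda+1)y\bigr)\ge\frac{2\lambda+1}{2\lambda}\sinh(2\lambda y)=\frac{2\lambda+1}{2\lambda}\cdot\frac{z^2-1}{2z}.$$
Using $\frac12\log z\ge\frac{z-1}{z+1}$, the middle expression in (b) is at least
$$\pi-2I(z-1)+(\mu m-I)(z-1)^2 .$$
Lemma 2.4 gives $\mu m-I\ge\mu(m-I)\ge\mu I^2/\pi$, which proves the second inequality. The last assertion follows by minimizing over $\xi$ and undoing the scaling of $q$. ∎

**Remark 4.3.** A first-order term is absorbed here by two nonnegative terms, and this works only up to a critical constant. The same mechanism gives the critical constant for diffusions with form-bounded drift [10].

## 5 Stability of the surplus

**Definition 5.1.** Let $0<\gamma<1$. A *$\gamma$-batch* is a feasible vector $p$ such that
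$$p_jS_j(p)\le\gamma\sum_{c:\ \mathrm{out}(c)=j}\pi_c(p)\qquad\text{for all }j\ne0 .$$

Thus at most a fraction $\gamma$ of the surplus of the swaps that pay out token $j$ is left in that token. Such a batch holds at least a fraction $1-\gamma$ of its own surplus value in token $0$. However, its prices can differ from those of the one-token batch, so it may generate much less surplus.

**Theorem 5.2 (Exact worst case).** *Let $\Lambda\ge1$ and $0<\gamma<1$, and let $t$ be the smallest positive root of*
$$(1-t)\bigl(1-(\Lambda-1)t\bigr)=\gamma(1+t).\tag{2}$$

*(a) In a market whose pools have drop at most $\Lambda$, every $\gamma$-batch satisfies $t\sigma\le S_0(p)\le\sigma$.*

*(b) For every $t'>t$, some such market has a $\gamma$-batch with $S_0(p)<t'\sigma$.*

*As $\gamma\to0$, the worst-case loss satisfies*
$$1-t\sim\frac{2\gamma}{2-\Lambda}\quad(\Lambda<2),\qquad 1-t\sim\sqrt{2\gamma}\quad(\Lambda=2),\qquad 1-t\to\frac{\Lambda-2}{\Lambda-1}\quad(\Lambda>2).$$

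*Proof.* The left side of (2) exceeds the right side at $0$. Hence $t$ lies below the first zero of the left side, and tends to that zero as $\gamma\to0$. This gives $t<1$, $(\Lambda-1)t<1$ and the asymptotics.

(a) Normalize $p$, let $q=q^0$, and take $\lambda=t/(1-t)$. Then $1/\mu=\Lambda t/(1+t)<1$, and (2) says that $(1+\lambda)\gamma=1-1/\mu$. Summing Lemmas 4.1 and 4.2 over all participants gives
$$(1+\lambda)S_0(p)-\lambda\sigma+(1+\lambda)\sum_{j\ne0}\Bigl(\frac{p_j}{q_j}\Bigr)^\lambda p_jS_j(p)\ \ge\ (1+\lambda)\gamma\sum_c\pi_c(p)\Bigl(\frac{p_{\mathrm{out}(c)}}{q_{\mathrm{out}(c)}}\Bigr)^{\lambda}.$$
By Definition 5.1, the last term on the left is at most the right side. Therefore $S_0(p)\ge\lambda\sigma/(1+\lambda)=t\sigma$. The upper bound is in Theorem 3.2.

(b) A *stage* consists of a pool and a market order that sells $R$ units of the pool's input token for its output token. It supplies $-a(v)$ of the input and $b(v)$ of the output, where
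$$a(v)=h(v)-R,\qquad b(v)=G(v)-Rv^2 .\tag{3}$$
Scaling a stage means multiplying $L$ and $R$ by the same number.

For small $\delta>0$, take $L=1$ on $(0,1]$ and $L=\Lambda$ on $(1,1+\delta]$. When both prices are $1$, we have $I=\Lambda\delta/(1+\delta)$ and $\pi=\Lambda\delta^2/(1+\delta)$. Put
$$F=\frac{\Lambda t}{1+t},\qquad R=I-\delta F>0,\qquad \theta=\frac{b(1)-\gamma\pi}{a(1)}=1+\frac{(1-\gamma)\pi}{\delta F}.$$
For $k=1,\dots,n$, place a stage with input $k$ and output $k-1$, scaled by $\theta^{n-k}$. Add a market order selling $a(1)$ units of token $n$ for token $0$. The resulting graph is strongly connected.

At $p=(1,\dots,1)$ we have $S_n=0$, $S_k=\gamma\pi\theta^{n-k-1}$ for $0<k<n$, and $S_0=\theta^{n-1}b(1)-a(1)>0$. So $p$ is a $\gamma$-batch.

A one-token batch $q$, written in terms of $v_k=\sqrt{q_k/q_{k-1}}$, is given by
$$v_n=1,\qquad \theta a(v_k)=b(v_{k+1}).$$
Both $a$ and $b$ decrease strictly on $(0,1]$, with $a(0^+)=\infty$ and $b(1)>\theta a(1)$. The recursion is therefore well defined, and $v_n>v_{n-1}>\cdots>v_1$. With $q_0=1$, it gives $\sigma=\theta^{n-1}b(v_1)-a(1)q_n$, where $q_n\le1$.

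Write $v=1-\delta y$, with $y\ge0$ bounded. Uniformly in $y$,
$$a(v)=\delta(F+y)+O(\delta^2),\qquad \theta-v^2=\delta\Bigl(\frac{(1-\gamma)\Lambda}{F}+2y\Bigr)+O(\delta^2),$$
$$b(v)-v^2a(v)=\pi+I(1-v^2)+(1-v)^2=\delta^2(\Lambda+2\Lambda y+y^2)+O(\delta^3).$$
Hence $b(v)-\theta a(v)=\delta^2Q(y)+O(\delta^3)$, where
$$Q(y)=\gamma\Lambda+\Bigl(2\Lambda-2F-\frac{(1-\gamma)\Lambda}{F}\Bigr)y-y^2 .$$
Let $y^*=F(1-t)/t$. Then $2F+y^*=\Lambda$, and (2) reads $\gamma=1-t-ty^*$. Substitution gives $Q(y^*)=0$. Since $Q$ is concave and $Q(0)>0$, it is positive on $[0,y^*)$.

Fix $0<y<y^*$. For small $\delta$, the recursion has no fixed point in $[1-\delta y,1]$, so $v_1<1-\delta y$ for large $n$. As $\theta>1$,
$$\limsup_{n\to\infty}\frac{S_0(p)}{\sigma}\le\frac{b(1)}{b(1-\delta y)}=\frac{F}{F+y}+O(\delta).$$
Let $\delta\to0$ and then $y\to y^*$. The bound tends to $F/(F+y^*)=t$. ∎

## 6 Computation of the one-token batch

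The problem $\mathrm{Clear}(\Lambda)$ takes a market with piecewise linear orders and pools of drop at most $\Lambda$, together with $0<\varepsilon\le1/2$. All data are rational and written in binary. It asks for a normalized rational $p$ with
$$|S_j(p)|\le2\varepsilon\qquad\text{for all }j\ne0 .$$
The value $\Lambda=\infty$ imposes no restriction on the drop.

Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded in the input size. Moderate values of $M$ and $\rho$ can be read from the input. So can a moderate Lipschitz constant for $S$ on any box with moderate corners.

### 6.1 Drop at most two

We use a proximal iteration [20] in the square roots of the prices. Powers of prices also serve as variables in [6]. Here the proximal weights must depend on the prices. For a pool, define
$$\kappa(v)=\int_v^\infty\frac{L(x)}{x^2}\Bigl(1-\frac vx\Bigr)dx,\qquad \omega=p_i\kappa(v),$$
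and let $\kappa_i(p)$ be the sum of $\kappa$ over the pools with input $i$. An idle pool has $\omega=0$. Otherwise
$$\frac{I^2}{2m}\le\omega\le\min(I,\pi).\tag{4}$$
The upper bounds follow by comparing integrands. For the lower bound, the substitution $y=1-1/x$ gives $I=m\int_0^1\ell\,dy$ and $\omega=m\int_0^1\ell\,y\,dy$, with $0\le\ell\le1$.

**Lemma 6.1.** *Assume that all drops are at most $2$. Let $\bar u\in\mathbb R^n_{>0}$ and $\varepsilon'\ge0$, and write $p=(1,u_1^2,\dots,u_n^2)$. The map*
$$A_j(u)=u_j\bigl(S_j(p)+\varepsilon'\bigr)-4(\bar u_j-u_j)\kappa_j(p)$$
*is monotone on the box $\bar u/2\le u\le\bar u$. That is, $(A(u)-A(u'))\cdot(u-u')\ge0$.*

*Proof.* The map is Lipschitz, so it suffices to show that $\dot u\cdot\dot A\ge0$ almost everywhere along each segment. Put $d_j=\dot u_j/u_j$, with $u_0=\bar u_0=1$ and $d_0=0$. On a segment, each ratio $u_i/u_j$ is strictly monotone or constant, so the following formulas hold almost everywhere.

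The term $\varepsilon'u$ is monotone. A piece $g(r)=\beta-\alpha r$ of an order has $\alpha,\beta\ge0$ and contributes $(\beta p_i+\alpha p_j)(d_i-d_j)^2$. An idle pool contributes zero.

For any other pool, put $\tau=d_j-d_i$ and $\vartheta=4(\bar u_i/u_i-1)\in[0,4]$. Since $-p_iv\kappa'(v)=I-\omega$, its contribution is
$$Od_j^2-Id_i^2+u_iu_jL(v)\tau^2+4\omega d_i^2-\vartheta(I-\omega)d_i\tau .$$
We have $Od_j^2-Id_i^2\ge2Id_i\tau$, $u_iu_jL(v)\ge m/2$ and $|2I-\vartheta(I-\omega)|\le2I$. By (4), the contribution is at least
$$\frac{2I^2}{m}d_i^2-2I|d_i\tau|+\frac m2\tau^2=\frac{(2I|d_i|-m|\tau|)^2}{2m}\ge0.\qquad∎$$

**Lemma 6.2.** *Assume that all drops are at most $2$. Let $q=q^\varepsilon$, and let $K\ge1$ satisfy $\varepsilon\rho^ne^K>2M$. Suppose that $p\ge q$ is normalized and, for some $\gamma\ge0$,*
$$S_j(p)\le-\varepsilon+\gamma(\kappa_j(p)+\varepsilon)\qquad\text{for all }j\ne0 .$$
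*Then $X=\max_j\log(p_j/q_j)$ satisfies $\min(1,X)\le CK^3\gamma$, where $C=10^6$.*

*Proof.* Assume $X>0$. Put $\lambda=K/X$, $\lambda'=(K+1)/X$ and $c=e^{-8}/9$. Lemma 4.2 applies to both exponents with $\Lambda=2$. We claim that every pool satisfies
$$E_\lambda+E_{\lambda'}\ge cK^{-2}\,\omega\,(p_i/q_i)^\lambda .$$
Both terms are nonnegative and $p_j\ge q_j$, so it suffices to prove this after scaling $q$ to have $q_j=p_j$. The right side becomes $cK^{-2}\omega z^2$. There are three cases, and (4) is used in each.

- If $z\le1$ or the pool is idle, then $E_\lambda\ge\pi\ge\omega z^2$.
- If $z\ge e^4$, then $m\ge I$ and $O\ge I$ give $E_\lambda\ge I(z^2-1)\ge\omega z^2/2$.
- If $1<z<e^4$, the values of $\xi$ for the two exponents satisfy $\xi'\ge(1+1/K)\xi$. They cannot both be at distance less than $1/(3K)$ from $1$. Thus $E_\lambda+E_{\lambda'}\ge\pi/(9K^2)$, which suffices.

Now sum over all participants, and write $W_j=p_j(p_j/q_j)^\lambda$. The corresponding weights for $\lambda'$ lie between $W_j$ and $eW_j$. Token $0$ contributes at most $M$ for each exponent, since $S_0(p)\le S_0(q)$. Therefore
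$$\frac c{K^2}\sum_{j\ne0}W_j\kappa_j\le2M+\sum_{j\neq0}W_j\bigl[-2\varepsilon+4(1+\lambda')\gamma(\kappa_j+\varepsilon)\bigr].$$
If $4(1+\lambda')\gamma\le c/K^2$, this gives $2M\ge\varepsilon\sum_{j\ne0}W_j\ge\varepsilon\rho^ne^K$, a contradiction. Hence
$$\gamma>\frac{cX}{4K^2(X+K+1)}\ge\frac{c\min(1,X)}{12K^3}.\qquad∎$$

We need the following form of the ellipsoid method [2, Theorem 1.5]; see also [12]. Let $A$ be a monotone map on a rational box, computable in polynomial time, with moderate side lengths, bound and Lipschitz constant. For moderate $\eta'$, one can find in polynomial time a point $u$ of the box such that $A(u)\cdot(u'-u)\ge-\eta'$ for all $u'$ in the box.

**Theorem 6.3.** *$\mathrm{Clear}(2)$ is solvable in polynomial time.*

*Proof.* Let $q=q^\varepsilon$, and take an integer $K$ as in Lemma 6.2, polynomially bounded. Choose a moderate $X_0<1$ such that every normalized $p$ with $q\le p\le e^{X_0}q$ is a solution. Put $\eta=\varepsilon X_0/(2CK^3)$ and $\varepsilon'=\varepsilon-\eta$.

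We maintain $\bar u$ on a fixed grid, with $\bar u_j^2\ge q_j$. Initially all its coordinates equal $\lceil\rho^{-n}\rceil$. At each step, solve the variational inequality of Lemma 6.1 approximately and round upwards to the grid. This gives a point $u$ of the box such that
$$u_j<\bar u_j\ \Rightarrow\ A_j(u)/u_j\ge-\eta,\qquad u_j\ge\tfrac34\bar u_j\ \Rightarrow\ A_j(u)/u_j\le\eta .\tag{5}$$
Indeed, before rounding we have $A_j(\bar u_j-u_j)\ge-\eta'$ and $A_j(u_j-\bar u_j/2)\le\eta'$. It suffices to choose first the mesh and then $\eta'$ small enough, and both can be moderate. We stop if the corresponding $p$ is a solution, and otherwise replace $\bar u$ by $u$.

If $p_j<q_j$, then $u_j<\bar u_j$, and (5) gives $S_j(p)\ge-\varepsilon$. Thus $p\wedge q\in\mathcal W_\varepsilon$ by (W). Minimality of $q$ gives $p\ge q$, so the invariant is preserved.

Let $\Delta=\max_j\log(\bar u_j/u_j)$. If $\Delta\le1/4$, then (5) allows us to apply Lemma 6.2 with $\gamma=\max(8\Delta,2\eta/\varepsilon)$. Unless we stop, $X>X_0$, and hence
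$$\Delta\ge\frac{\min(1,X)}{8CK^3}.$$
This also holds if $\Delta>1/4$. The potential $\Sigma=\sum_j\log(p_j/q_j)\le nX$ therefore satisfies
$$\Sigma_{\rm old}\ge\Sigma_{\rm new}+\frac{\min(1,\Sigma_{\rm new}/n)}{4CK^3}.$$
It is initially polynomially bounded, and it exceeds $X_0$ until we stop. So the number of steps is polynomial. ∎

### 6.2 Drop greater than two

A *game system* is an equation $y=(1-\beta)\Gamma(y)$, where $\beta\in(0,1)$ is rational and $\Gamma$ is given by a circuit. Its gates are maxima, minima, rational convex combinations of two arguments, and rational constants in $[0,1]$. The right side is a contraction in the maximum norm. Approximating the solution to an accuracy given in binary is polynomial-time equivalent to solving simple stochastic games [7], [24], [3].

**Theorem 6.4.** *For every fixed $\Lambda\in(2,\infty]$, $\mathrm{Clear}(\Lambda)$ is polynomial-time equivalent to solving simple stochastic games. This remains true when all orders are continuous limit sell orders.*

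The two reductions are proved in Appendices A and B.

**Remark 6.5.** The theorem does not assert intractability. A recent preprint [14] gives a quasipolynomial algorithm for turn-based stochastic games. A later one [15] announces polynomial-time approximation for concurrent games. We have not verified these preprints, and no theorem here depends on them. By Appendix B, a quasipolynomial or polynomial bound for simple stochastic games gives a bound of the same kind for $\mathrm{Clear}(\infty)$.

## 7 Application to the protocol

Walraswap computes the solver's share of the surplus token by token [23, §8.10]. Suppose that a small share of each swap's surplus were paid in its output token, with the rest converted inside the batch. Theorem 5.2 describes the largest possible effect on the converted amount. The extremal markets are long chains of geometrically scaled pools, and we do not claim that they are typical.

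The drop of a pool can be read from its public state. A solver can represent any pool of large drop by its original Walraswap virtual agent, leaving that pool's surplus in its input token. This agent is an admissible order. Theorems 3.2 and 5.2 then apply, with $\Lambda$ determined by the remaining pools.

## Appendix A. From games to batches

Fix $\Lambda>2$. We first build a chain of stages whose demand for a token is almost independent of its price. Whenever we evaluate an order below, its price ratio lies in $[1/2,2]$. Every market order can therefore be replaced by a continuous limit sell order with $r_1=2$ and $r_2=3$.

**Lemma A.1.** *There is a rational constant $0<\nu<1/10$ with the following property. Given rational $D\ge1$ and $0<\zeta<1$, one can construct in polynomial time a chain of stages from a token $w$ to token $0$, and a rational $\eta>0$. For each sign and each $P\in[1-2\nu,1+2\nu]$, the chain admits prices with $p_0=1$ and $p_w=P$ at which*

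*(a) $\pm S_k\ge\eta$ at every inner token $k$;*

*(b) the chain's supply of $w$ is within $\zeta/4$ of $-D$.*

*Proof.* Choose a rational $\Lambda'\in(2,\Lambda]$. Take $L=1$ on $(0,1+\delta^2]$ and $L=\Lambda'$ on $(1+\delta^2,1+\delta]$. When both prices are $1$, we have $I=\Lambda'\delta+O(\delta^2)$ and $\pi=\Lambda'\delta^2+O(\delta^3)$. Fix a rational $\delta$ for which $I^2>2\pi$, and put $R=I/2$.

With $a,b$ as in (3), let $\hat a(s)=a(e^s)/a(1)$ and $\hat b(s)=b(e^s)/b(1)$. Near $0$, define the smooth maps $\chi_\eta(s)=\hat b^{-1}(\hat a(s)+\eta)$. Then $\chi_0(0)=0$ and
$$\chi_0'(0)=\frac{I+2\pi}{I+I^2}\in(0,1).$$
So $\chi_0$ is an increasing contraction on some $[-s_0,s_0]$ with $s_0\le1/10$, say with constant $r<1$. For small $\eta$, the maps $\chi_{\pm\eta}$ preserve this interval. Their orbits stay within $O(\eta)$ of the orbits of $\chi_0$ with the same starting point.

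Use $T$ stages, numbered from token $0$, and scale stage $k$ by $D_k/a(1)$, where $D_k=D(b(1)/a(1))^{T-k}\ge1$. Give stage $k$ the value $v=e^{s_k}$, where $s_{k+1}=\chi_{\pm\eta}(s_k)$. The surplus at inner token $k$ is
$$D_k\bigl(\hat b(s_{k+1})-\hat a(s_k)\bigr)=\pm D_k\eta .$$
The supply of $w$ is $-D\hat a(s_T)=-D+O(D(r^T+\eta))$. Thus $T=O(1+\log(D/\zeta))$ and a sufficiently small moderate $\eta$ give (a) and (b).

Orbits of $\chi_0$ keep their sign. If $T\eta$ is small, the continuous function $s_1\mapsto\sum_ks_k$ therefore takes every value in $[-s_0/2,s_0/2]$. Hence $p_w=\exp(2\sum_ks_k)$ takes every value in $[e^{-s_0},e^{s_0}]$, and we choose $\nu$ accordingly. ∎

*Reduction.* Take a game system. We first replace maxima and minima using the two-output gate
$$(y,y')\longmapsto\bigl(y-\tfrac13(y-y')^+,\ y'+\tfrac13(y-y')^+\bigr).$$
Iterating the second output $k$ times with $y$ fixed gives $\max(y,y')$ within $(2/3)^k$ on $[0,1]^2$. The first output similarly gives the minimum. All gates are nonexpansive, so a polynomial number of iterations changes the solution negligibly.

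Regard multiplication by $1-\beta$ as a convex combination with $0$, and identify the outputs of the circuit with its inputs. By inserting copies, we may assume that no gate reads its own output. Introduce a token for each of the $N$ gate outputs, and encode the value $y$ by the price $1+\nu y$. The system becomes $\Psi_w(p)=0$, where
$$\begin{aligned}
&\text{constant } c: &&\Psi_w=p_w-(1+\nu c),\\
&\text{combination of } i,j: &&\Psi_w=p_w-\alpha p_i-(1-\alpha)p_j,\\
&\text{two-output gate on } i,j: &&\Psi_w=p_w-p_i+(p_w-p_{w'})^+,\\
& &&\Psi_{w'}=p_{w'}-p_j-(p_w-p_{w'})^+ .
\end{aligned}$$
Let $p^*$ be its solution.

For each term $-\alpha p_i$ of $\Psi_w$, including constants as multiples of $p_0$, add a market order selling $\alpha$ units of $i$ for $w$. For each two-output gate, add the limit order $(\frac12,\frac12,1)$ selling $w$ for $w'$. It trades the value $(p_w-p_{w'})^+$.

Suppose that these market orders sell $n_w$ units of $w$ in total. Add a market order selling $2$ units of $w$ for token $0$, and attach a chain from Lemma A.1 with $D=n_w+1$. The chains make the graph strongly connected. At the chain prices given by that lemma,
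$$|S_w-\Psi_w/p_w|\le\zeta/4 .$$

The systems $\Psi_w=\pm\zeta$ shift every gate output by $\pm\zeta$. By contraction, they have solutions $p^\pm$ within $2N\zeta/\beta$ of $p^*$. Take $\zeta$ so that this distance is at most $\nu$, and extend $p^\pm$ to the chains by Lemma A.1. Then $\pm S_j(p^\pm)\ge\min(\eta,\zeta/4)$ for every $j\ne0$, where $\eta$ is the least value among the chains.

Choose $2\varepsilon$ below this bound. By Lemma 3.1(a), every solution of the clearing problem lies between $p^-$ and $p^+$. It determines $p^*$ within $2N\zeta/\beta$, and a moderate $\zeta$ gives the required accuracy. ∎

## Appendix B. From batches to games

Call a circuit *monotone* if its gates are maxima, minima, sums, multiplications by positive rationals, and rational constants.

**Lemma B.1.** *For an integer $B\ge1$, the functions $e^s$ and $e^{s/2}$ can be approximated on $[-2B,2B]$ within $2^{-N}$ by monotone circuits constructed in time polynomial in $B$ and $N$.*

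*Proof.* We give a monotone form of Yarotsky's squaring circuit [22]. Let $\tau_k$ be the $k$-th iterate of the tent map $2\min(s,1-s)$. His construction uses the identity $s^2=s-\sum_{k\ge1}4^{-k}\tau_k(s)$ on $[0,1]$.

Put $U_k=2^ks+\tau_k(s)$ and $V_k=2^ks-\tau_k(s)$. Then $U_0=2s$, $V_0=0$, and
$$U_{k+1}=2\min(U_k,V_k+1),\qquad V_{k+1}=2\max(V_k,U_k-1),\qquad s^2=\sum_{k\ge1}4^{-k}V_k .$$
Since $0\le V_k\le2^k$, the $k$-th partial sum lies in $[0,1]$ and is within $2^{-k}$ of $s^2$.

Now approximate $e^s$ by $e^{2B}(1+(s-2B)/2^k)^{2^k}$ with $k=O(B+N)$, rounding the constant $e^{2B}$. This takes $k$ squarings, each of which at most doubles the previous error. ∎

*Reduction.* Write $p_j=e^{x_j}$ with $x_0=0$, and restrict $x$ to $[-B,B]^n$, where $B=\lceil n\log(1/\rho)\rceil+1$. By Definitions 2.1 and 2.2, $-S_j-\varepsilon$ is a sum of nondecreasing rational piecewise linear functions of $e^{x_i-x_j}$ and of $e^{(x_i-x_j)/2}$. Such a function is a constant plus a nonnegative combination of clippings of its argument to intervals. By Lemma B.1, we can approximate $-S_j-\varepsilon$ within $\varepsilon/4$ by $\sum_{i\ne j}\phi_{ji}(x_i-x_j)$, where each $\phi_{ji}$ is a monotone circuit.

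For every gate $\phi$ of such a circuit, there is a moderate integer $H$ such that
$$x_j+\phi(x_i-x_j)/H$$
can be computed from $x_i,x_j$ by maxima, minima, convex combinations and shifts by constants. This follows gate by gate:

- The input gives $x_i$, and a constant gives a shift of $x_j$.
- A convex combination with $x_j$ increases $H$ at will. This handles positive multiples, and gives a common $H$ for maxima and minima.
- A sum is a convex combination, with $H=H_1+H_2$.

Combining these circuits, we compute $x_j-\alpha(S_j+\varepsilon)$ within $\alpha\varepsilon/4$, for a common moderate $\alpha\le1$. Clip the result to $[-B,B]$.

Replace each shift $y+c$ by the convex combination $(1-\beta')y+\beta'(c/\beta')$. A sufficiently small moderate $\beta'$ makes the error negligible. An affine change of all the variables now puts the constants in $[0,1]$. Solve the resulting game system with sufficiently small moderate $\beta$ and error, and clip the answer to the box. This gives $x$ with
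$$\Bigl|x_j-\operatorname{clip}_{[-B,B]}\bigl(x_j-\alpha(S_j(p)+\varepsilon)\bigr)\Bigr|\le\frac{\alpha\varepsilon}2\qquad\text{for all }j\neq0 .$$
Consequently, $S_j<-3\varepsilon/2$ forces $x_j>B-1$, and $S_j>-\varepsilon/2$ forces $x_j<-B+1$.

By the first implication, every $j\ne0$ has $p_j\ge1$ or $S_j\ge-1$. Following a path to $0$ and using (1) gives $p_j\ge\rho^n$. The second implication then gives $S_j\le-\varepsilon/2$ for all $j\neq0$. By Lemma 3.1(a), $p_j\le p_j^W\le\rho^{-n}$, so the first implication gives $S_j\ge-3\varepsilon/2$. A sufficiently close rational approximation of $p$ solves the clearing problem. ∎
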